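# Feedback Can Hide the Slope: Detection Limits for Functional Linear Regressions with Predetermined Regressors and Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of the slope in a functional linear regression whose regressors may react to past responses. The errors are Gaussian with known variance. We assume only that the empirical covariance of the $n$ regressors has relative error at most $\delta\to0$ on the $k\to\infty$ leading eigendirections of a known operator, with $k/n=o(\delta)$. For fixed $k$, such stability makes feedback asymptotically irrelevant. We show that this fails when $k$ grows, and we determine how much stability is needed. The small-uniform (Wald) test keeps its size if and only if $\delta=o(k^{-1/2})$. Some test attains the worst-case power available with exogenous regressors if and only if $\delta=o(k^{-1/4})$, and the smallest detectable signal energy has order $\min\{\sqrt k+\delta^2k,\sqrt n\}$. If stability holds at every intermediate time, the condition becomes $\delta=o(1/\log k)$. For power averaged over isotropic Gaussian slopes we find a phase transition. Suppose the standardized empirical covariance is only known to have spectrum in $[1/\kappa,1]$. If $\kappa<3$, the detection threshold remains $\sqrt k$. If $\kappa>3$ and $k=o(\sqrt n)$, a single feedback rule hides energy proportional to $k$ from every test.

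**Keywords and phrases:** Detection boundary, functional linear model, functional time series, hypothesis testing, martingale, predetermined regressors, supremum.

---

Tests in the *functional linear model* are usually built on a growing number of principal components. The *small-uniform statistic* of Leung and Tam (2021) is an example: it maximizes the studentized slope estimator over a growing space of directions. Their analysis is for independent observations, and they close by asking for an extension to functional time series. Time series regressors are typically only *predetermined*, so that tomorrow's curve may depend on today's response. The classical remedy is the stability condition of Lai and Wei (1982): if the empirical covariance is close to a deterministic one, inference proceeds as though the regressors were exogenous. But that is a theorem in fixed dimension.

This paper asks what remains of it in growing dimension, under Gaussian errors and a known reference covariance. First, we find the exact worst-case size of the small-uniform test. Second, and mainly, we find what *any* test can do. Feedback can erase the evidence for a slope far above the usual detection threshold while leaving the empirical covariance asymptotically unchanged. Theorems 2.2 and 2.3 give necessary and sufficient conditions for no power to be lost. Theorem 2.4 gives an exact boundary for average power.

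For independent curves the key references are Cardot, Ferraty, Mas and Sarda (2003), Cardot, Mas and Sarda (2007), and the minimax theory of Hilgert, Mas and Verzelen (2013). Dette and Tang (2022) and Seo (2026) construct functional regression tests under serial dependence and endogeneity, respectively. Gupta and Seo (2023) test a growing number of restrictions in time series, and Mikusheva and Sølvsten (2025) show that many predetermined regressors bias least squares. The closest lower bounds are those of Khamaru et al. (2021) and Lattimore (2023), who show that adaptive designs make estimation and confidence sets more expensive. We are not aware of an earlier detection boundary for designs that are required to be stable.

Section 1 sets up the model. Section 2 defines the statistics and states the main results. Section 3 treats smooth slopes and estimated principal components, and Section 4 concludes. All proofs are in the Appendix.

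## 1 Functional linear model with feedback

Let $\mathcal H$ be a real separable Hilbert space. We observe
$$Y_i=\langle\rho,X_i\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$
and test $H_0:\rho=0$. Put $\Gamma_n=n^{-1}\sum_i X_i\otimes X_i$. Let $\Gamma$ be a reference covariance operator with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenbasis $(e_j)$, and let $\mathcal H_k=\operatorname{span}\{e_1,\dots,e_k\}$. Except in Proposition 3.2, $\Gamma$ is known. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Hilbert space or operator norm.

### 1.1 Estimation and assumptions

**Assumption 1 (Errors).** The $\varepsilon_i$ are independent $\mathcal N(0,1)$.

**Assumption 2 (Predetermined regressors).** We have $X_i=d_i(\xi,Y_1,\dots,Y_{i-1})$ for measurable maps $d_i$ and a random element $\xi$ independent of the errors. The maps and the law of $\xi$ form the *feedback rule*.

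**Assumption 3 (Growth).** $k\to\infty$ and $k/n\to0$. Where a tolerance $\delta=\delta_n$ appears, $\delta\to0$ and $k/n=o(\delta)$.

Define the standardized scores and their sums by
$$x_i=\Big(\frac{\langle X_i,e_j\rangle}{\sqrt{n\lambda_j}}\Big)_{j\le k},\qquad V_i=\sum_{l\le i}x_lx_l^\top,\qquad V=V_n,\qquad S=\sum_i x_iY_i .$$
Let $\mu=(\sqrt{n\lambda_j}\langle\rho,e_j\rangle)_{j\le k}$. If $\rho\in\mathcal H_k$, then $Y_i=\mu\cdot x_i+\varepsilon_i$ and
$$S=V\mu+M,\qquad M=\sum_i x_i\varepsilon_i .$$
We call $|\mu|^2=n\langle\Gamma\rho,\rho\rangle$ the *energy* of such a slope.

We use three classes of feedback rules. In each, the constraint holds for every realization.

- *Terminal stability* $\mathcal T(\delta)$: $\|V-I\|\le\delta$.
- *Pathwise stability* $\mathcal P(\delta)$: $\max_{i\le n}\|V_i-(i/n)I\|\le\delta$.
- *Bounded conditioning* $\mathcal C(\kappa)$: $\kappa^{-1}I\preceq V\preceq I$.

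For comparison, independent Gaussian curves with covariance $\Gamma$ satisfy the first two constraints with high probability, with $\delta$ of order $\sqrt{k/n}$.

Fix $\alpha\in(0,1)$. The *size* of a test over a class is its largest rejection probability under $H_0$. The test is *valid* if the limit superior of its size is at most $\alpha$. Its *power at $r$* is its smallest rejection probability over all rules in the class and all $\rho\in\mathcal H_k$ of energy at least $r$.

### 1.2 Motivation

Two classical facts frame the question. Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution $\Phi$, and put
$$\beta(\theta)=1-\Phi(z_\alpha-\theta).$$

First, let $k$ be fixed, and let $V\to I$ and $\max_i|x_i|\to0$ in probability. Then $V^{-1}S-\mu$ is asymptotically $\mathcal N(0,I)$, whatever the feedback (Lai and Wei, 1982).

Second, let $k\to\infty$ and let the design be fixed with $V=I$. Then the best power at $r=\theta\sqrt{2k}$ tends to $\beta(\theta)$ (see Ingster and Suslina, 2003). Energy of order $\sqrt k$ can thus be detected, although estimation needs energy of order $k$.

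Accordingly, we call a test *efficient* over a class if it is valid and, for every $\theta>0$, the limit inferior of its power at $\theta\sqrt{2k}$ is at least $\beta(\theta)$.

To see why the two facts do not combine, give $\mu$ a Gaussian prior. A new response is evidence against $H_0$ essentially only through its predicted mean. That mean is zero if the new regressor is orthogonal to the current posterior mean of $\mu$. A rule can therefore suppress the evidence by avoiding one direction out of $k$ at each moment. Our results measure how little trace this needs to leave in $V$.

## 2 Small-uniform statistics under feedback

**Definition 2.1.** The small-uniform statistic and its martingale version are
$$W_n=\sup_{b\ne0}\frac{b\cdot V^{-1}S}{(b^\top V^{-1}b)^{1/2}}=(S^\top V^{-1}S)^{1/2},\qquad T_n=\frac{|S|^2-\operatorname{tr}V}{\sqrt{2k}} .$$
For $s>0$, the roughened version is
$$L_n(s)=\det(I+sV)^{-1/2}\exp\Big\{\frac12\sup_{b\neq0}\frac{(b\cdot S)^2}{b^\top Vb+|b|^2/s}\Big\}.$$
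The tests reject when $W_n^2$ exceeds the upper $\alpha$ quantile of $\chi^2_k$, when $T_n>z_\alpha$, and when $L_n(s)>1/\alpha$.

*Remark 2.1 (Relation to earlier statistics).* When the regressors span $\mathcal H_k$, as in our counterexample for $W_n$, the vector $V^{-1}S$ is the functional principal components estimator in standardized coordinates. Then $W_n$ is the feasible statistic of Leung and Tam without their roughening and rate normalization. The term $|b|^2/s$ plays the role of their roughening, and $T_n$ corresponds to sending it to infinity rather than to zero. A statistic like $T_n$ is used for independent designs by Ingster, Tsybakov and Verzelen (2010). The statistic $L_n(s)$ is the usual Gaussian mixture martingale (see Abbasi-Yadkori, Pál and Szepesvári, 2011).

Under pathwise stability, later observations can correct the imbalance left by earlier ones. The next statistic is a block version of the online decorrelation of Deshpande et al. (2018).

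**Definition 2.2.** Let $J=\min\{\lceil\log_2k\rceil,\lfloor1/(10\delta)\rfloor\}$. Split the sample into consecutive blocks $0,1,\dots,J$, where blocks $1,\dots,J$ have $\lceil4\delta n\rceil$ observations each. For block $j$, let $n\Delta_j$ be its length, and let $E_j=\sum x_ix_i^\top$ and $S^{(j)}=\sum x_iY_i$ be sums over the block. Put $G_0=I$, $G_{j+1}=G_j(I-E_j/\Delta_j)$, and
$$\tilde S=\sqrt{\Delta_0}\sum_{j=0}^J\frac{G_jS^{(j)}}{\Delta_j},\qquad \tilde U=\Delta_0\sum_{j=0}^J\frac{G_jE_jG_j^\top}{\Delta_j^2},\qquad \tilde T_n=\frac{|\tilde S|^2-\operatorname{tr}\tilde U}{\sqrt{2k}}.$$
The test rejects when $\tilde T_n>z_\alpha$.

### 2.1 Main results

Assumptions 1–3 are in force in all four theorems.

**Theorem 2.1 (The small-uniform test).** If $\delta\sqrt k\to c\in[0,\infty]$, the size of $W_n$ over $\mathcal T(\delta)$, and also over $\mathcal P(\delta)$, tends to $1-\Phi(z_\alpha-\sqrt2\,c)$. Hence the test is valid if and only if $\delta\sqrt k\to0$. In that case it is efficient.

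**Theorem 2.2 (Terminal stability).** Fix $\epsilon>0$ and consider the class $\mathcal T(\delta)$.

1. $T_n$ is valid. Its power at $r$ tends to one if $r/\sqrt k\to\infty$ and $r\ge(4+\epsilon)\delta^2k$.
2. If $r\le(3-\epsilon)\delta^2k$ and $r=o(\sqrt n)$, every valid test has power at most $\alpha+o(1)$ at $r$.
3. An efficient test exists if and only if $\delta k^{1/4}\to0$. In that case $T_n$ is efficient.
4. Let $r^*=\min\{\sqrt k+\delta^2k,\sqrt n\}$. If $r/r^*\to\infty$, some valid test has power tending to one at $r$. If $r/r^*\to0$, every valid test has power at most $\alpha+o(1)$ at $r$.

**Theorem 2.3 (Pathwise stability).** Consider the class $\mathcal P(\delta)$.

1. $\tilde T_n$ is valid. Its power at $r$ tends to one if $r/\sqrt k\to\infty$ and $r\ge ke^{-1/(8\delta)}$.
2. If $r\le ke^{-70/\delta}$ and $r=o(\sqrt n)$, every valid test has power at most $\alpha+o(1)$ at $r$.
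3. An efficient test exists if and only if $\delta\log k\to0$. In that case $\tilde T_n$ is efficient.

At the tolerance of independent sampling, these become sharp growth conditions on the number of components.

| Property | Holds if and only if | With $\delta=\sqrt{k/n}$ |
|---|---|---|
| $W_n$ is valid over either class | $\delta\sqrt k\to0$ | $k=o(n^{1/2})$ |
| Some test is efficient over $\mathcal T(\delta)$ | $\delta k^{1/4}\to0$ | $k=o(n^{2/3})$ |
| Some test is efficient over $\mathcal P(\delta)$ | $\delta\log k\to0$ | $k\log^2k=o(n)$ |

In Theorems 2.2 and 2.3 the rule is an unknown nuisance, and the least favorable rule varies with the slope. We now hold the rule fixed and average over slopes. The *average power at $s$* is the rejection probability when $\rho\in\mathcal H_k$ is drawn with $\mu\sim\mathcal N(0,sI)$, so that its energy is about $sk$. Define
$$\kappa^*(s)=\frac{\int_0^1(1-t)(1+st)^{-2}dt}{\int_0^1t(1-t)(1+st)^{-2}dt}=\frac{s\,\{s-\log(1+s)\}}{(s+2)\log(1+s)-2s},\qquad \kappa^*(0)=3 .$$
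This function is continuous. It is increasing, because raising $s$ moves the weight $(1-t)(1+st)^{-2}$ toward zero in likelihood ratio order.

**Theorem 2.4 (Exact boundary for average power).** Fix $\kappa\ge1$. Let $s=s_n\to s_0\in[0,\infty)$ and $s\sqrt k\to\infty$.

1. $L_n(s)$ has size at most $\alpha$ over all rules. If $\kappa<\kappa^*(s_0)$, its average power tends to one uniformly over $\mathcal C(\kappa)$.
2. If $\kappa>\kappa^*(s_0)$ and $sk=o(\sqrt n)$, there is a rule in $\mathcal C(\kappa)$ under which every valid test has average power at most $\alpha+o(1)$. This holds even if the test knows the rule and is valid for that rule only.

For $\kappa<3$, the threshold for average power is therefore $\sqrt k$, as with exogenous regressors. For $\kappa>3$ and $k=o(\sqrt n)$, it jumps to a positive multiple of $k$.

*Proof outline.* There are two steps.

*Step I: Tests.* Under $H_0$, the quantity $|S|^2-\operatorname{tr}V$ is the final value of a martingale, whatever the feedback. Under an alternative, feedback acts through the term $2M^\top(V-I)\mu$, which is at most about $2\delta\sqrt k|\mu|$. The statistic $\tilde T_n$ replaces $\delta$ here by an exponentially small quantity. For average power, let $m$ be the posterior mean. If little evidence accumulates, both $m$ and $Vm$ are close to martingales. Itô's formula then evaluates $m^\top(I-V)(V-\kappa^{-1}I)m$. For $\kappa<\kappa^*$ the value is negative, which the constraint on $V$ forbids.

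*Step II: Hiding rules.* We sample in small batches orthogonal to $m$, so that the null and the mixed alternative are close in relative entropy. Three such schemes keep $V$ within the three classes. ∎

## 3 Hypothesis testing

We first let the slope be infinite dimensional. Suppose $\lambda_j=j^{-p}$ with $p>1$. For $q\ge0$ let
$$\Theta=\Big\{\rho:\sum_jj^{2q}\langle\rho,e_j\rangle^2\le1\Big\},\qquad \gamma=q+p/2 .$$
Consider all rules for which
$$|\langle(\Gamma_n-\Gamma)f,f\rangle|\le\delta\langle\Gamma f,f\rangle+\|f\|^2/n\quad\text{for all }f\in\mathcal H. \tag{1}$$

**Corollary 3.1 (Smooth slopes).** Let Assumptions 1 and 2 hold and let $\delta\to0$. Over the rules (1) and the slopes in $\Theta$, the minimax separation rate for $\langle\Gamma\rho,\rho\rangle^{1/2}$ is
$$\varrho_n=n^{-2\gamma/(4\gamma+1)}+(\delta^2/n)^{\gamma/(2\gamma+1)} .$$
That is, some valid test has worst-case power tending to one at separations of larger order than $\varrho_n$. Every valid test has worst-case power at most $\alpha+o(1)$ at separations $o(\varrho_n)$.

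The first term is the familiar testing rate. The second is the *estimation* rate at noise level $\delta/\sqrt n$. If $\delta=1/\log n$, for example, testing is only logarithmically easier than estimation.

When $\Gamma$ is unknown, $T_n$ can be computed as follows.

1. Perform functional PCA on the first $n_0=\lceil n\sqrt\delta\rceil$ curves. Let $(\hat\lambda_j,\hat e_j)$ be the eigenelements and $\hat{\mathcal H}_k$ the span of the first $k$ eigenvectors.
2. For $i>n_0$, form $x_i$ with $(\hat\lambda_j,\hat e_j)$ in place of $(\lambda_j,e_j)$. Put $x_i=0$ for $i\le n_0$.
3. Compute $T_n$ from these scores, call it $\hat T_n$, and reject if $\hat T_n>z_\alpha$.

**Proposition 3.2 (Estimated components).** Let Assumptions 1 and 2 hold, with $k\to\infty$ and $\delta k^{1/4}\to0$. Suppose that with probability tending to one, for $i\in\{n_0,n\}$ and all $f\in\mathcal H$,
$$\Big|\frac1n\sum_{l\le i}\langle X_l,f\rangle^2-\frac in\langle\Gamma f,f\rangle\Big|\le\delta\langle(\Gamma+\lambda_k)f,f\rangle. \tag{2}$$
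If $n\langle(\Gamma+\lambda_k)\rho,\rho\rangle=O(\sqrt k)$, then
$$\hat T_n-\frac{n\hat v}{\sqrt{2k}}\rightsquigarrow\mathcal N(0,1),\qquad \hat v=\sup_{0\ne f\in\hat{\mathcal H}_k}\frac{\langle\Gamma\rho,f\rangle^2}{\langle\Gamma f,f\rangle}.$$

Here $\hat v$ is the signal variance explained by the estimated components, and it vanishes under $H_0$. No eigenvalue gap or mixing condition is needed beyond (2).

## 4 Concluding remarks

In growing dimension, convergence of the empirical covariance does not make predetermined regressors equivalent to exogenous ones, even if it holds along the whole sample path. Recalibrating a statistic cannot repair this, since the loss affects every test.

The lower bounds carry over to any larger model, but the positive results are proved only for Gaussian errors of known variance. The hiding rules are nonstationary and have long memory, so the conditions in the table are not claimed to be necessary for stationary mixing series. The constants $3$ and $4$ in Theorem 2.2, and the constants in the exponents of Theorem 2.3, are not matched. The critical case $\kappa=\kappa^*(s_0)$ is open.

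# Appendix

## A Proofs

Uniform statements are proved along arbitrary sequences of rules and slopes. Constants $C$ may change from line to line. Unless stated otherwise, the filtration is $\mathcal F_i=\sigma(\xi,Y_1,\dots,Y_i)$, for which $x_i$ is predictable.

*Remark A.1 (Relation to earlier arguments).* Lower bounds by Gaussian mixtures are standard (Ingster and Suslina, 2003). Lattimore (2023) steers a design by the running estimate to show that self-normalized confidence bounds cannot be improved, and our rules are in that spirit. The work here lies in hiding the signal under a constraint on $V$, and in proving matching converses.

**Lemma A.1.** Let $N,N'$ be continuous $\mathbb R^k$-valued martingales on a bounded time interval, started at zero. Suppose their covariation matrices are absolutely continuous in time, with final values $U,U'\preceq cI$. Then
$$\mathbb E\sup_t\big|N_t\cdot N_t'-\operatorname{tr}\langle N,N'\rangle_t\big|^2\le8c\,\mathbb E(\operatorname{tr}U+\operatorname{tr}U').$$
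The same holds in discrete time, with predictable covariations, if the increments are conditionally jointly Gaussian.

*Proof.* The process on the left is $\int N^\top dN'+\int N'^\top dN$. Write $N_\infty$ for the final value of $N$. By conditional Jensen,
$$\mathbb E\int N_t^\top dU_t'\,N_t\le\mathbb E\int N_\infty^\top dU'_t\,N_\infty\le c\,\mathbb E|N_\infty|^2=c\,\mathbb E\operatorname{tr}U .$$
The other integral is symmetric, and Doob's inequality finishes the proof. Conditionally Gaussian increments can be realized as integrals of predictable step functions against a Brownian motion, which gives the discrete case. ∎

**Lemma A.2.** Let $g_i\in\mathbb R^k$ be predictable, $N=\sum g_i\varepsilon_i$ and $U=\sum g_ig_i^\top$. If $k\to\infty$ and $\|U-I\|\to0$ in probability, then
$$Z_n:=(|N|^2-\operatorname{tr}U)/\sqrt{2k}\rightsquigarrow\mathcal N(0,1).$$
Suppose also that $g_i=0$ for $i\le i_0$ and that $\bar\nu$ is $\mathcal F_{i_0}$-measurable. Then for every random vector $\nu$,
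$$|\nu+N|^2-\operatorname{tr}U=\sqrt{2k}\,Z_n+|\nu|^2+O_P(|\bar\nu|)+\vartheta,\qquad|\vartheta|\le(2+o_P(1))\sqrt k\,|\nu-\bar\nu| . \tag{3}$$

*Proof.* Choose $\eta\to0$ with $\mathbb P(\|U-I\|>\eta)\to0$. Replace $g_i$ by zero from the first time the partial sum $U_i$ would violate $U_i\preceq(1+\eta)I$. This change is predictable and occurs with vanishing probability.

Let $D=(1+\eta)I-U$, and let $\zeta\sim\mathcal N(0,I)$ be independent of everything else. For each $b\in\mathbb R^k$, the process $\exp(\sqrt{-1}\,b\cdot N_i+b^\top U_ib/2)$ is a bounded martingale. Hence $Z=N+D^{1/2}\zeta$ is exactly $\mathcal N(0,(1+\eta)I)$. Now
$$|Z|^2-(1+\eta)k=(|N|^2-\operatorname{tr}U)+2N^\top D^{1/2}\zeta+(\zeta^\top D\zeta-\operatorname{tr}D).$$
Given $\mathcal F_n$, the last two terms are centered with total variance at most $4\|D\||N|^2+2k\|D\|^2=o_P(k)$. This proves the first claim, and also $|N|^2=k(1+o_P(1))$.

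For (3), expand the square and put $\vartheta=2(\nu-\bar\nu)\cdot N$. The term $\bar\nu\cdot N$ has second moment at most $(1+\eta)|\bar\nu|^2$ given $\mathcal F_{i_0}$. ∎

In particular, suppose $|\bar\nu|\to\infty$ and $|\nu-\bar\nu|\le\eta|\bar\nu|$ with $\eta\to0$. Then
$$\frac{|\nu+N|^2-\operatorname{tr}U}{\sqrt{2k}}\ge Z_n+\frac{|\bar\nu|^2}{\sqrt{2k}}\Big(1-o_P(1)-(2+o_P(1))\frac{\eta\sqrt k}{|\bar\nu|}\Big). \tag{4}$$

### A.1 Step I

**Positive parts of Theorem 2.2.** Lemma A.2 with $g_i=x_i$ shows that $T_n$ is valid. Under an alternative, apply (4) with $\nu=V\mu$, $\bar\nu=\mu$ and $\eta=\delta$.

If $|\mu|^2\ge(4+\epsilon)\delta^2k$, the bracket in (4) is at least $1-2/\sqrt{4+\epsilon}-o_P(1)$. This gives part 1. If $\delta k^{1/4}\to0$ and $|\mu|^2\ge\theta\sqrt{2k}$, the bracket is $1-o_P(1)$, so $T_n$ is efficient.

For part 4, use $T_n$ when $\sqrt k+\delta^2k\le\sqrt n$. Otherwise use the $\chi^2_n$ test based on
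$$\sum Y_i^2=\sum\varepsilon_i^2+\mu^\top V\mu+2\mu\cdot M .$$
Since $\mu\cdot M=O_P(|\mu|)$, its power tends to one when $|\mu|^2/\sqrt n\to\infty$. ∎

**Positive parts of Theorem 2.1.** Under $H_0$,
$$W_n^2\le\frac{|M|^2}{1-\delta}\le\frac{(1+\delta)k+\sqrt{2k}\,Z_n}{1-\delta}.$$
For finite $c$, this gives $(W_n^2-k)/\sqrt{2k}\le Z_n+\sqrt2\,c+o_P(1)$, which is the upper bound on the size. Under any slope, $W_n^2\ge\{(1-\delta)k+\sqrt{2k}\,T_n\}/(1+\delta)$. So $W_n$ inherits the efficiency of $T_n$ when $c=0$. ∎

**Positive parts of Theorem 2.3.** For large $n$ we have $4\delta\le\Delta_j\le5\delta$ for $j\ge1$, and $\Delta_0\ge1/2$. Pathwise stability gives $\|I-E_0/\Delta_0\|\le2\delta$, and $\|I-E_j/\Delta_j\|\le1/2$ for $j\ge1$. Therefore $\|G_j\|\le4\delta2^{-j}$ for $j\ge1$, and
$$\|\tilde U-I\|\le2\delta+\sum_{j\ge1}(4\delta2^{-j})^2\frac{3}{8\delta}=4\delta .$$
For $i$ in block $j$, the weight $g_i=\sqrt{\Delta_0}\,G_jx_i/\Delta_j$ is predictable. Lemma A.2 thus gives validity.

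Since $G_jE_j/\Delta_j=G_j-G_{j+1}$, the signal telescopes:
$$\tilde S=\sqrt{\Delta_0}\,(I-G_{J+1})\mu+\sum_ig_i\varepsilon_i .$$
Apply (4) with $\bar\nu=\sqrt{\Delta_0}\,\mu$ and $\eta=2\delta2^{-J}$. Because $(\log4)/10>1/8$,
$$k\eta^2\le16\delta^2\big(1+ke^{-1/(8\delta)}\big).$$
Under the conditions of part 1 this is $o(r)$, and part 1 follows. If $\delta\log k\to0$, then $k\eta^2\to0$ and $\Delta_0\to1$, so $\tilde T_n$ is efficient. ∎

**Proof of Theorem 2.4, part 1.** For any rule, $L_n(s)$ is the average of the likelihood ratio $\exp(\mu\cdot S-\mu^\top V\mu/2)$ over $\mu\sim\mathcal N(0,sI)$. It has mean one under $H_0$, so Markov's inequality bounds the size.

Now let $\mu\sim\mathcal N(0,sI)$ be independent of $\xi$ and the errors. Realize the $Y_i$ as the unit increments of
$$d\mathcal Y_t=\mu\cdot x_t\,dt+dw_t,\qquad x_t=x_{\lceil t\rceil},\quad 0<t\le n,$$
where $w$ is a Brownian motion. Put $V_t=\int_0^txx^\top du$ and $S_t=\int_0^tx\,d\mathcal Y$. By Bayes' formula, the law of $\mu$ given $\xi$ and $\mathcal Y_{[0,t]}$ is $\mathcal N(m_t,\Sigma_t)$, where
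$$\Sigma_t=(s^{-1}I+V_t)^{-1},\qquad m_t=\Sigma_tS_t .$$
The innovation $d\bar w=d\mathcal Y-m\cdot x\,dt$ is a Brownian motion in the observation filtration (Liptser and Shiryaev, 2001, Chapter 7). Itô's formula gives
$$dm=\Sigma x\,d\bar w,\qquad\log L_n(s)=\int_0^nm\cdot x\,d\bar w+\frac{\mathcal E}2,\qquad\mathcal E=\int_0^n(m\cdot x)^2dt .$$
The stochastic integral is a Brownian motion evaluated at time $\mathcal E$. It therefore suffices to prove that $\mathcal E\to\infty$ in probability.

Let $a=1/\kappa$ and define
$$N=\int_0^n(I-V_t)\,dm_t,\qquad N'=\int_0^n(V_t-aI)\,dm_t,\qquad\omega=\int_0^nx\,(x\cdot m)\,dt .$$
Cauchy–Schwarz and $V\preceq I$ give $|\omega|^2\le\mathcal E$. Integration by parts gives $(I-V)m_n=N-\omega$ and $(V-aI)m_n=N'+\omega$. Since $aI\preceq V\preceq I$,
$$0\le m_n^\top(I-V)(V-aI)m_n\le N\cdot N'+\sqrt{\mathcal E}\,(|N|+|N'|). \tag{5}$$

We next bound the covariations. That of $m$ is $sI-\Sigma_n\preceq s^2I$. The identity $V_t\Sigma_t=I-\Sigma_t/s$ gives $\int V\,dm=\int x\,d\bar w-m/s$, whose covariation is at most $4I$. So the covariations of $N$ and $N'$ are at most $CI$. Their traces are at most $s^2\operatorname{tr}V\le s^2k$. Hence $|N|+|N'|=O_P(s\sqrt k)$, and Lemma A.1 yields
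$$N\cdot N'=\int_0^nx^\top\Sigma_t(I-V_t)(V_t-aI)\Sigma_t\,x\,dt+O_P(s\sqrt k).$$
The integrand is $s^2\frac{d}{dt}\operatorname{tr}F(V_t)$, where
$$F(v)=\int_0^v\frac{(1-u)(u-a)}{(1+su)^2}\,du .$$
So the integral equals $s^2\operatorname{tr}F(V)$, whatever path the design took. The function $F$ increases on $[a,1]$, so $\operatorname{tr}F(V)\le kF(1)$. The condition $\kappa<\kappa^*(s_0)$ says exactly that $F(1)$ has a negative limit.

Since $s\sqrt k\to\infty$, there is $c>0$ with $N\cdot N'\le-cs^2k$ with probability tending to one. By (5), $\mathcal E\to\infty$ in probability. ∎

**Upper bound in Corollary 3.1.** Put
$$\bar\delta=\max\{\delta,n^{-1/(8\gamma+2)}\},\qquad k=\lceil(n/\bar\delta^2)^{1/(2\gamma+1)}\rceil .$$
Then $\bar\delta^2\ge k^{-1/2}$ and $n\varrho_n^2\asymp nk^{-2\gamma}\asymp\bar\delta^2k$. Also $1/(n\lambda_k)\le k^{2\gamma}/n\le\bar\delta$ for large $n$. So (1) gives $\|V-I\|\le2\bar\delta$, and $T_n$ is valid.

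Let $\rho\in\Theta$ and $R=n\langle\Gamma\rho,\rho\rangle$, with $R/(\bar\delta^2k)\to\infty$. Then $|\mu|^2\ge R-nk^{-2\gamma}=R(1-o(1))$. We have $S=\nu+M$ with $\nu_j=\sqrt{n/\lambda_j}\,\langle\Gamma_n\rho,e_j\rangle$. A symmetric form dominated in absolute value by a positive form obeys the Cauchy–Schwarz bound for that positive form. Applied to (1), this gives
$$|\nu-\mu|\le\sqrt{2\bar\delta}\,\sqrt{\bar\delta R+1}\le2\bar\delta\sqrt R .$$
By (4), $T_n\to\infty$ in probability. ∎

**Proof of Proposition 3.2.** Let $\hat\Gamma=n_0^{-1}\sum_{i\le n_0}X_i\otimes X_i$. On the event (2),
$$\pm(\hat\Gamma-\Gamma)\preceq\sqrt\delta\,(\Gamma+\lambda_k),$$
so $\hat\lambda_k\ge(1-2\sqrt\delta)\lambda_k$. It follows that, uniformly over $f\in\hat{\mathcal H}_k$,
$$\lambda_k\|f\|^2\le(1+o(1))\langle\hat\Gamma f,f\rangle,\qquad\langle\Gamma f,f\rangle=(1+o(1))\langle\hat\Gamma f,f\rangle .$$
Subtracting the two cases of (2) shows that the estimated scores have $\|V-I\|=o(1)$.

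Put $\nu=\sum_ix_i\langle X_i,\rho\rangle$ and $\bar\nu_j=(n-n_0)(n\hat\lambda_j)^{-1/2}\langle\Gamma\rho,\hat e_j\rangle$. The vector $\bar\nu$ is $\mathcal F_{n_0}$-measurable, and $|\bar\nu|^2=(1+o(1))n\hat v=O(\sqrt k)$. The bilinear form of (2) gives
$$|\nu-\bar\nu|\le C\delta\,\{n\langle(\Gamma+\lambda_k)\rho,\rho\rangle\}^{1/2}=O(\delta k^{1/4})=o(1).$$
Now apply (3) with $i_0=n_0$. ∎

### A.2 Step II

We use regressors in $\mathcal H_k$, arranged in $B=\lfloor n/k\rfloor$ batches of $k$ observations. Leftover regressors are zero. A batch *with matrix* $A\succeq0$ uses the columns of $A^{1/2}$ as its score vectors. It adds $A$ to $V$, and its response vector is $\mathcal N(A^{1/2}\mu,I)$.

**Lower bound in Theorem 2.1.** Let $\delta'=\delta-Ck/n$. Give each of the first $B-1$ batches the matrix $(1-\delta')I/(B-1)$. Let $u$ be the unit vector in the direction of their contribution to $S$. Give the last batch the matrix $2\delta'(I-uu^\top)$. For a large enough absolute constant $C$, this rule lies in $\mathcal P(\delta)\subset\mathcal T(\delta)$.

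The matrix $V$ equals $1-\delta'$ on $u$ and $1+\delta'$ on $u^\perp$, and the last batch contributes a vector in $u^\perp$. So under $H_0$, with independent terms,
$$W_n^2\overset d=\chi^2_k+\frac{2\delta'}{1+\delta'}\,\chi^2_{k-1}.$$
Since $\delta'/\delta\to1$, the rejection probability tends to $1-\Phi(z_\alpha-\sqrt2\,c)$. ∎

The remaining bounds share one construction. Let $\mu\sim\mathcal N(0,sI)$. A *scheme* may observe, before any batch, a *leak* $\mu+\ell^{-1/2}\zeta$. Here $\zeta$ is a fresh standard normal vector and the precision $\ell\in(0,\infty]$ is deterministic. The scheme chooses the matrix $A_j$ of batch $j$ from the earlier responses and leaks. Let $\mathbb Q$ be the resulting joint law.

Just before batch $j$, the posterior of $\mu$ is $\mathcal N(m_j,\Sigma_j)$, with
$$\Sigma_j^{-1}=(s^{-1}+\Lambda)I+\sum_{i<j}A_i,$$
where $\Lambda$ is the total precision leaked so far. Under $\mathbb Q$, the posterior mean is a martingale with conditionally Gaussian increments and predictable covariation $sI-\Sigma_j$. If no leak intervenes, the increment over batch $j$ has covariance
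$$\Sigma_j-\Sigma_{j+1}=\Sigma_jA_j\Sigma_{j+1}\preceq s^2\|A_j\|\,I. \tag{6}$$

For each fixed $\mu$, the scheme is a feedback rule in which $\mu$ is a built-in constant and $\xi$ consists of the vectors $\zeta$. The scheme also defines a *null rule*. This rule computes $(m,\Sigma)$ by the same formulas, but simulates each leak from its predictive law $\mathcal N(m,\Sigma+\ell^{-1}I)$. If there are no leaks, all these rules coincide.

A *repair* is a modification of the scheme from a stopping time onward. We use repairs to enforce the constraint on $V$ for every realization.

**Lemma A.3 (Hiding).** Suppose the first $B_0\ge0$ batches have matrix $hI$ and precede all leaks, and put $t_0=B_0h$. Suppose $A_jm_j=0$ for all $j>B_0$, and
$$\mathcal K:=\sum_{j>B_0}\mathbb E_{\mathbb Q}\|A_j^{1/2}\Sigma_jA_j^{1/2}\|_{\mathrm{HS}}^2\to0 .$$
Let the scheme be repaired on an event of vanishing $\mathbb Q$-probability. Then any test that is valid under the repaired null rule rejects with probability at most $\beta(t_0s\sqrt{k/2})+o(1)$ under the repaired scheme with $\mu\sim\mathcal N(0,sI)$.

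*Proof.* Consider the laws of the responses and leaks, which determine the data. Let $\mathbb Q'$ agree with $\mathbb Q$ on the first $B_0$ batches and afterwards follow the null rule with standard normal responses.

The leaks have the same conditional laws under $\mathbb Q$ and $\mathbb Q'$. For $j>B_0$, the responses of batch $j$ have conditional law $\mathcal N(0,I+A_j^{1/2}\Sigma_jA_j^{1/2})$ under $\mathbb Q$, because $A_j^{1/2}m_j=0$. The chain rule and the inequality $y-\log(1+y)\le y^2/2$ give $\mathrm{KL}(\mathbb Q\|\mathbb Q')\le\mathcal K/4$. By Pinsker's inequality the total variation distance tends to zero. The repair thus has vanishing probability under both laws, so the repaired laws are also close.

Given the first $B_0$ batches, the repaired $\mathbb Q'$ has the same conditional law as the repaired null experiment. Their likelihood ratio is therefore an increasing function of the length of the contribution of those batches to $S$. This contribution is $\mathcal N(0,t_0I)$ under the null and $\mathcal N(0,t_0(1+st_0)I)$ under $\mathbb Q'$. By the Neyman–Pearson lemma, the best power is that of a $\chi^2_k$ test against the scale factor $1+st_0$. This is $\beta(t_0s\sqrt{k/2})+o(1)$. ∎

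We apply the lemma with $s=(1+\epsilon')r/k$ for a fixed $\epsilon'\in(0,1]$. Then $|\mu|^2\ge r$ with probability tending to one, so the lemma bounds the power at $r$.

The choice $B_0=B$, $h=1/B$ is a fixed design in $\mathcal P(\delta)$ with $V=I$. It shows that the power at $r=o(\sqrt k)$ is at most $\alpha+o(1)$. Passing to subsequences, we may therefore assume in the next two proofs that $r\ge c\sqrt k$ for some $c>0$.

**Lower bounds in Theorem 2.2.** Under the conditions of part 2, choose $\epsilon'$ so small that $s/(3\delta^2)$ stays below a constant less than one. Note that $s\to0$ and $sk\to\infty$.

Take $B_0=0$ and $h=1/(B-1)$. For $j<B$ use no leaks, and set
$$A_j=h(I-u_ju_j^\top),\qquad u_j=m_j/|m_j|, \tag{7}$$
with $u_j=0$ if $m_j=0$. After batch $j$ the Gram matrix is $V^{(j)}=jhI-K_j$, where $K_j=h\sum_{i\le j}u_iu_i^\top$ has trace at most one. Write $K=K_{B-1}$.

Before the last batch, leak $\mu$ exactly. Let $v=\mu/|\mu|$, $\Pi=I-vv^\top$ and $A_B=\Pi K\Pi$. This batch annihilates the posterior mean and has $\Sigma_B=0$. Thus $\mathcal K\le ks^2h=O(r^2/n)\to0$. Moreover,
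$$\|V-I\|=\|K-\Pi K\Pi\|\le|Kv|+v^\top Kv . \tag{8}$$
If $\|K-\Pi K\Pi\|>\delta$, repair the scheme by taking $A_B=K$, which gives $V=I$. All the resulting rules lie in $\mathcal T(\delta)$.

It remains to show that the repair is rare. Let $\Delta m_j$ be the change of the posterior mean over batch $j$, and let $m$ be the posterior mean just before the leak. Since $A_jm_j=0$, summation by parts gives
$$Km=(I-V^{(B-1)})m=\sum_{j<B}(I-V^{(j)})\,\Delta m_j .$$
This is a martingale sum, because $V^{(j)}$ is known before batch $j$. By (6), its covariation is at most $s^2I$ and has trace at most
$$s^2h\sum_{j<B}\{k(1-jh)^2+3\}\le s^2(k/3+3).$$
Lemma A.1 gives $|Km|^2\le s^2k\,(1/3+o_P(1))$.

Next, $\mathbb E|m|^2\le s^2k$, and
$$\mathbb E|K(\mu-m)|^2\le\mathbb E\,(\mu-m)^\top K(\mu-m)\le s .$$
Since $|\mu|^2=sk(1+o_P(1))$, we obtain $|Kv|^2\le(s/3)(1+o_P(1))$ and $v^\top Kv=O_P(s)$. So (8) is at most $\sqrt{s/3}\,(1+o_P(1))$, which is below $\delta$ with probability tending to one. Lemma A.3 proves part 2.

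If $\delta k^{1/4}\not\to0$, then for some $\theta>0$ we have $\theta\sqrt{2k}\le2\delta^2k$ along a subsequence. Part 2 then rules out efficiency, which completes part 3. Part 2 and the case $r=o(\sqrt k)$ complete part 4. ∎

**Lower bound in Corollary 3.1.** Take $\bar\delta$ and $k$ as in the upper bound. A separation $o(\varrho_n)$ corresponds to an energy $r=o(\bar\delta^2k)$, and we may enlarge $r$ so that it tends to infinity. Since $\gamma>1/2$, we have $k=O(n^{2/3})$, $\bar\delta\ge n^{-1/6}$ and $r=o(\sqrt n)$.

If $\bar\delta=\delta$, use the lower bound of Theorem 2.2. Otherwise $r=o(\sqrt k)$, and we use the fixed design. In either case run only $\lfloor n/(2k)\rfloor$ batches, which does not affect the estimates.

For each $k<j\le n^{1/p}$, add one observation with regressor $\sqrt{n\lambda_j}\,e_j$. These $o(n)$ observations have pure noise responses when $\rho\in\mathcal H_k$. Since $\lambda_j\le1/n$ for $j>n^{1/p}$, the design satisfies (1). Finally,
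$$\sum_jj^{2q}\langle\rho,e_j\rangle^2\le k^{2\gamma}|\mu|^2/n=o_P(1),$$
so the prior gives $\Theta$ probability tending to one. ∎

**Lower bounds in Theorem 2.3.** We treat two cases together. In part 2 take $s=2r/k$; the inequalities $c\sqrt k\le r\le ke^{-70/\delta}$ keep $\delta\log k$ away from zero. In part 3, pass to a subsequence on which $\delta\log k$ stays away from zero, and take $r=\theta\sqrt{2k}$. In both cases $k^{-1/2}=o(\delta)$.

Put
$$h=1/B,\qquad J_0=\lfloor\log_4(1/s)\rfloor=O(\log k),\qquad B-B_0=\min\{B,\,J_0\lfloor\delta B/48\rfloor\}.$$
The first $B_0$ batches have matrix $hI$, and the others follow (7). Divide the latter into at most $J_0$ consecutive epochs of at most $\delta B/48$ batches each. At the start of epoch $l$, leak enough to bring the total precision to $\Lambda=4^l$. The leaks make the avoided direction rotate, so that no fixed direction is neglected for long. As before, $\mathcal K=O(r^2/n)\to0$.

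Let $K=h\sum_{j>B_0}u_ju_j^\top$. Its partial sums increase, so
$$\max_i\|V_i-(i/n)I\|\le\|K\|+Ck/n .$$
As soon as a batch would bring the norm of the partial sum above $\delta/2$, repair the scheme by using $hI$ from then on. The resulting rules lie in $\mathcal P(\delta)$. We show that the unrepaired scheme has $\|K\|\le\delta/2$ with probability tending to one.

Since $s4^l\le1$, throughout epoch $l$ we have
$$\tfrac12s^24^lI\preceq sI-\Sigma_j\preceq\tfrac54s^24^lI .$$
Apply Lemma A.1 and Chebyshev's inequality up to the end of each epoch. On an event $\Omega$ of probability $1-O(J_0/k)$,
$$\tfrac14ks^24^l\le|m_j|^2\le\tfrac32ks^24^l\quad\text{for every }l\text{ and every }j\text{ in epoch }l .$$
For $i\le j$ in epochs $l\le l'$, write
$$u_i\cdot u_j=\frac{|m_i|}{|m_j|}+\frac{u_i\cdot(m_j-m_i)}{|m_j|}.$$
On $\Omega$ the first term is at most $4\cdot2^{l-l'}$. The symmetric matrix formed from these terms has row sums, and hence norm, at most $12\cdot\delta B/48=\delta B/4$.

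The numerator of the second term has second moment
$$\mathbb E\,u_i^\top(\Sigma_i-\Sigma_j)u_i\le\tfrac54s^24^{l'} .$$
So the second term, restricted to $\Omega$, has second moment at most $5/k$. The matrix formed from these terms therefore has Hilbert–Schmidt norm $O_P(B/\sqrt k)$. Consequently
$$\|K\|=h\,\big\|(u_i\cdot u_j)_{i,j>B_0}\big\|\le\delta/4+O_P(k^{-1/2}),$$
and Lemma A.3 applies.

In part 2, $J_0\ge70/(\delta\log4)-2\ge50/\delta$ for large $n$. Since $\delta B\to\infty$, we get $B_0=0$, and the power is at most $\alpha+o(1)$.

In part 3, $J_0\sim(\log k)/(2\log4)$. Hence eventually $t_0\le1-c'$, for some $c'>0$ that does not depend on $\epsilon'$. The power is at most $\beta\big((1+\epsilon')(1-c')\theta\big)+o(1)$. For small $\epsilon'$ this rules out efficiency. ∎

**Proof of Theorem 2.4, part 2.** Use no leaks, so that there is a single rule. Fix a large constant $\tau$, and put $h=\tau/(B-1)$ and $B_0=0$. Let $D_j=I-\sum_{i<j}A_i$ be the part of the identity not yet used. For $j<B$ define
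$$g_j=D_jm_j,\qquad c_j=m_j\cdot g_j,\qquad A_j=h\Big(D_j-\frac{g_jg_j^\top}{c_j}\Big),$$
reading the fraction as zero when $m_j=0$. By induction and Cauchy–Schwarz, $0\prec D_j\preceq I$ and $0\preceq A_j\preceq hD_j$. Also $A_jm_j=0$.

Take $A_B=0$, so that $V=I-D_B$. If $\|D_B\|>1-1/\kappa$, repair by taking $A_B=D_B$. The repaired rule lies in $\mathcal C(\kappa)$. We have $\mathcal K\le Bks^2h^2=O(s^2k^2/n)\to0$, so we need only show that the repair is rare.

Let $t_j=1-(1-h)^{j-1}$ and $\chi_j=|g_j|^2/c_j\le1$. Solving the recursion gives
$$D_j=(1-t_j)I+\sum_{i<j}h(1-h)^{j-1-i}\,\frac{g_ig_i^\top}{c_i}. \tag{9}$$
The coefficients in (9) sum to one. Therefore
$$\|D_B\|\le e^{-\tau/2}+o(1)+\max_{B/2\le j<B}\chi_j . \tag{10}$$

Since $A_jm_j=0$, we have $g_{j+1}-g_j=D_{j+1}(m_{j+1}-m_j)$. Thus both $m$ and $g$ are martingales, with covariations at most $s^2\tau I$ by (6). Lemma A.1 gives, uniformly in $j$,
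$$c_j=\sum_{i<j}\operatorname{tr}(D_{i+1}\Sigma_iA_i\Sigma_{i+1})+O_P(s^2\sqrt k),$$
$$|g_j|^2=\sum_{i<j}\operatorname{tr}(D_{i+1}^2\Sigma_iA_i\Sigma_{i+1})+O_P(s^2\sqrt k).$$

By (9), both $D_i$ and $A_i/h$ are within $2$ of $(1-t_i)I$ in trace norm. By the resolvent identity, $\Sigma_i/s$ is within $s$ of $(1+st_i)^{-1}I$ in trace norm. All these matrices have operator norm at most one. Replacing them by their scalar counterparts thus changes each sum by $O(s^2)$.

Since $h(1-t_i)=t_{i+1}-t_i$ and $h\to0$, what remains are Riemann sums. Put
$$H_l(y)=\int_0^y\frac{(1-t)^l}{(1+s_0t)^2}\,dt,\qquad l=1,2 .$$
Then, uniformly in $j$,
$$c_j=s^2k\{H_1(t_j)+o_P(1)\},\qquad|g_j|^2=s^2k\{H_2(t_j)+o_P(1)\}.$$
For $j\ge B/2$ we have $t_j\ge1-e^{-\tau/2}-o(1)$. So (10) yields
$$\|D_B\|\le e^{-\tau/2}+\sup_{1-e^{-\tau/2}\le y\le1}\frac{H_2(y)}{H_1(y)}+o_P(1).$$
As $\tau\to\infty$, the deterministic part of this bound tends to
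$$\frac{H_2(1)}{H_1(1)}=1-\frac1{\kappa^*(s_0)}<1-\frac1\kappa .$$
For a sufficiently large fixed $\tau$, the repair therefore has vanishing probability. Lemma A.3 completes the proof. ∎
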